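# The Breakdown Point of Online and Distributed Regression with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data fit in memory, linear regression with $p$ Gaussian features tolerates adversarial corruption of any fraction of the responses below $1/2$. This paper determines how much of that robustness survives when they do not. For deterministic algorithms, and for all algorithms whose coins the adversary knows, the answer is $\gamma_*\approx0.239$, the threshold of least absolute deviations. Above $\gamma_*$, an adversary can make the whole execution of any algorithm with passes $\times$ memory at most $cp^2$ *exactly independent* of the regression coefficients, however long the stream is. The same holds for multi-round distributed protocols with small mini-batches and limited communication. Below $\gamma_*$, a deterministic one-pass algorithm recovers the coefficients with nearly linear memory and sample size, wherever the corruption is placed.

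## I. Introduction

Large datasets are processed in pieces, and their responses cannot always be trusted. Zhang, Zhao, Boedihardjo and Lu [1] posed the resulting problem of *scalable robust regression*: recover a linear model from mini-batches when an adversary spreads a corruption budget over them arbitrarily. Their algorithms tolerate half the corruption that their single-batch solver does. That solver still holds at least $p$ samples, and so needs memory quadratic in $p$.

This leaves the basic question open: does scalability itself cost robustness, and how much? An answer covering all algorithms faces three obstacles. 1) **Leakage accumulates.** If each mini-batch reveals even a little about the coefficients, a long stream can reveal everything. 2) **The features are clean.** The adversary controls only $n$ of the $n(p+1)$ numbers in a mini-batch, while the algorithm may retain far more than $n$ bits. 3) **Later passes react to the corruption.** The adversary commits once, and the algorithm then chooses what to examine.

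This paper overcomes all three. For $Z\sim\mathcal N(0,1)$, put
$$\tau=\sqrt{2\ln2},\qquad \gamma_*=\Pr(|Z|>\tau)=0.2390\ldots$$
The contributions are as follows.

- **Proving a barrier for all online algorithms.** Fix any corruption ratio above $\gamma_*$ and any signal-to-noise ratio, however large. With passes $\times$ memory at most $cp^2$, an algorithm does essentially no better than returning zero (Corollary 7). There is no limit on running time and no upper limit on sample size.
- **Extending the barrier to distributed protocols.** The server may have unlimited memory and use any number of rounds (Theorem 6).
- **Attaining the threshold.** Every ratio below $\gamma_*$ is tolerated in one pass with nearly linear memory, without knowing the ratio in any mini-batch (Theorem 8).

Nearly quadratic memory suffices for every ratio below $1/2$. Up to logarithmic factors, the memory required therefore jumps from $p$ to $p^2$ exactly at $\gamma_*$.

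Section II reviews related work and Section III sets up the problem. Section IV describes the adversary and the algorithm, Section V gives the proofs, and Section VI concludes.

## II. Related Work

**Robust regression:** Least median of squares has breakdown point $1/2$ [2], and list-decodable regression handles such ratios in polynomial time for Gaussian features [3]. Hard thresholding is faster but is guaranteed only for small ratios [4]. Dwork, McSherry and Talwar [5] discovered the constant $\gamma_*$ as the threshold of $\ell_1$ decoding, and Karmalkar and Price [6] extended their analysis. In those works $\gamma_*$ is the limit of one estimator. Here it is the limit of a computational model.

**Online and distributed learning:** Streaming regression has been analyzed for oblivious corruption [7] and for corruption at random positions [8], [9]. Diakonikolas et al. [10] use nearly linear memory on independent samples with a small contamination rate. Adversaries who see an algorithm's coins are studied for other streaming problems in [11].

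**Memory lower bounds:** Quadratic bounds are known for regression to very high accuracy from few samples [12] and for worst-case designs [13]. Memory–sample tradeoffs for hidden-direction problems appear in [14], [15]. These tradeoffs weaken as the sample grows, so they do not determine a breakdown point.

Several known ideas enter the proof. The uncorrected walk below is the Föllmer process, used in entropy inequalities and stochastic localization [16], [17]. Constraining a walk by linear conditions is familiar from discrepancy theory [18]. The balance condition in Definition 3 says that the generative exponent of [19] is at least two. The new steps are a two-copy correction that preserves two independence relations at once, and a way of chaining it through protocols with feedback.

## III. Problem Formulation

There are $N$ samples in $m$ mini-batches of sizes $n_1,\dots,n_m$:
$$y^{(j)}=[X^{(j)}]^T\beta_*+u^{(j)}+\varepsilon^{(j)},\qquad X^{(j)}\in\mathbb R^{p\times n_j}.$$
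The columns $x_i$ are independent $\mathcal N(0,I_p)$, the noise entries are independent $\mathcal N(0,\sigma^2)$, and $\|\beta_*\|\le R$. The adversary sees the features, the noise, $\beta_*$, the algorithm and its coins $\omega$. Its only constraint is $\|u\|_0\le\gamma N$.

**Definition 1 (Online Algorithm).** A $T$-pass algorithm with memory $S$ reads the samples in order $T$ times and keeps $S$ bits between samples. Each update is an arbitrary measurable function of the state, the sample, the time and $\omega$. The output is a function of the last state and $\omega$.

**Definition 2 (Distributed Protocol).** In each round, machines $1,\dots,m$ speak in order. Machine $j$ may use $\omega$, its own mini-batch, all earlier broadcasts, and the messages sent so far by machines $1,\dots,j$. The server sees $\omega$ and all messages, broadcasts a string after each round, and finally outputs $\hat\beta$. Let $M_j$ be the $s_j$ bits that machine $j$ sends over all rounds, and let $g$ be the $F$ bits broadcast over all rounds. The protocol is *$\delta$-scalable* if
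$$n_j\le\delta p,\qquad s_j\le\delta\,n_jp\quad\text{for all }j,\qquad F+1\le\delta N.$$

Thus a machine may send $\delta$ bits per entry of its feature matrix. Induction on time gives three properties.

- **(P1)** $M_j$ is a function $f_j$ of $\omega$, $g$, $M_{<j}$ and mini-batch $j$. Also $g$ is a function $\Gamma$ of $\omega$ and $M_1,\dots,M_m$.
- **(P2)** The true execution is the only solution $(g,M_1,\dots,M_m)$ of these equations.
- **(P3)** $g$ is determined by $\omega$, $M_j$ and the mini-batches other than $j$.

An online algorithm gives a protocol with $s_j=TS$ and $F=(T-1)S$. Each machine passes on the memory state, and the server broadcasts the state between passes.

| Notation | Meaning |
|---|---|
| $\varphi$ | standard normal density; note $\varphi(\tau)=\varphi(0)/2$ |
| $\mathrm{KL}$, $H$, $I$ | divergence, entropy and mutual information, in nats |
| $d_H$ | Hamming distance |
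| $O=X(X^TX)^{-1/2}$ | polar factor of a mini-batch $X$; its columns are orthonormal |

## IV. Methodology

The adversary works in two stages. It first spends about $\gamma_*N$ corruptions to make the responses *balanced*. Balanced data still determine $\beta_*$, but not through first moments. It then spends a small additional fraction to erase whatever the given algorithm would retain. Sections IV-A and IV-B describe the second stage, and Section IV-C gives the matching algorithm.

### A. Single-Batch Erasure

**Definition 3 (Balanced Channel).** Let $q$ be a positive probability vector on a finite alphabet $\mathcal A$. A channel $K(a|z)=q(a)\ell(z,a)$ from $\mathbb R$ to $\mathcal A$ is *balanced* if $\ell$ is bounded away from zero, has four bounded derivatives in $z$, and satisfies
$$\mathbb E\,\ell(Z,a)=1,\qquad \mathbb E\,Z\ell(Z,a)=0\qquad\text{for all }a.$$

For $0\le t\le1$ define $\ell_t(z,a)=\mathbb E\,\ell(z+\sqrt{1-t}\,Z,a)$ and $K_t=q\ell_t$. Writing $\ell_t'$ for the derivative in $z$, define
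$$\chi_t(z,a,a')=\frac{\ell_t'(z,a)-\ell_t'(z,a')}{\ell_t(z,a)\,\ell_t(z,a')}.$$
This function is antisymmetric in $(a,a')$ and bounded by a constant $\kappa>0$ depending only on $K$. It satisfies
$$\sum_{a'}K_t(a'|z)\,\chi_t(z,a,a')=(\log\ell_t)'(z,a),\tag{1}$$
$$\mathbb E_{z\sim\mathcal N(0,t)}\big[\ell_t(z,a)\,\ell_t(z,a')\,\chi_t(z,a,a')\big]=0.\tag{2}$$
Identity (1) holds because $\sum_aq(a)\ell_t(z,a)=1$ for all $z$. Identity (2) holds because the mean of $\ell_t'(z,a)$ is $\mathbb E\,\ell'(Z,a)=\mathbb E\,Z\ell(Z,a)=0$.

The construction runs backwards. It starts from features $X$ and labels $A$, and grows a coefficient vector $B$ that explains the labels.

> **Algorithm 1 (Single-Batch Erasure).**
> *Input:* the law of a pair $(X,A)\in\mathbb R^{p\times n}\times\mathcal A^n$, a message $M=f(X,A)$, and a small $h>0$ with $h^{-2}$ an integer.
>
> Set $B_0=0$. For $t=0,h^2,\dots,1-h^2$:
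> 1. Let $A'$ be a conditionally independent copy of $A$ given $(X,B_t)$, and let $M'=f(X,A')$.
> 2. Put $\zeta=O^TB_t$ and $\chi=(\chi_t(\zeta_i,A_i,A_i'))_{i\le n}$. Define
> $$G=\mathbb E[O\chi\mid M,M',B_t],\qquad w=\mathbb E[O\chi-G\mid X,A,B_t].$$
> 3. Given $(X,A,B_t)$, draw $\xi$ with density $1+h\langle w,\xi\rangle\mathbf 1\{\|\xi\|\le h^{-1/2}\}$ relative to $\mathcal N(0,I_p)$. Set $B_{t+h^2}=B_t+h\xi$.
>
> *Output:* the joint law of $(X,A,B)$, where $B=B_1$.

Since $\|w\|\le2\kappa\sqrt n$, Line 3 defines a probability density for small $h$. The term $O\chi$ steers $B$ towards agreement with the labels. The correction $G$ removes the part of that motion which is visible in the message.

### B. Distributed Erasure

Consider a protocol whose responses lie in $\mathcal A$. In the *null experiment*, the labels are drawn from $q^{\otimes N}$ independently of $(X,\omega)$. Let
$$W_j=\big(\omega,\;g,\;M_{<j},\;X^{(j+1)},\dots,X^{(m)}\big).$$
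By (P1), $M_j$ is a function of mini-batch $j$ once $W_j$ is fixed. Apply Algorithm 1 to this function and to the null conditional law of $(X^{(j)},A^{(j)})$ given $W_j$. Let $\pi_j(\cdot\mid W_j,X^{(j)},B)$ be the resulting conditional law of the labels.

> **Algorithm 2 (Distributed Erasure).**
> *Input:* $X$, $\omega$, and an independent $B\sim\mathcal N(0,I_p)$.
> 1. Run the protocol on $X$ with fresh null labels, and keep only its broadcasts $g$.
> 2. For $j=1,\dots,m$, draw $A^{(j)}\sim\pi_j(\cdot\mid W_j,X^{(j)},B)$ and compute $M_j$ using $f_j$ and this $g$.
>
> *Output:* the labels $A$.

Line 1 guesses the feedback before the labels exist. Theorem 4 shows that the guess is correct with probability one.

### C. Online Robust Regression

The algorithm is given $R$, a bound $\gamma<\gamma_*$ on the overall ratio, and an accuracy $\rho>0$ with $\sigma\le\rho\le R$. Set
$$\eta=\frac{\gamma_*-\gamma}4,\quad k=\Big\lceil\log_2\frac{2R}\rho\Big\rceil,\quad J=\Big\lceil\frac{4096}{\eta^2}\Big\rceil,\quad L=\Big\lceil\frac J\eta\Big\rceil,\quad Q=\Big\lceil\frac k\eta\Big\rceil,\quad\rho_1=\frac{4\rho}\eta.$$
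Cut the stream into $Q$ epochs of $L$ mini-batches, each of size $n=\lfloor N/(QL)\rfloor$, and discard the remainder.

For a candidate $b$ and a mini-batch, let $\hat d(b)$ be the least $t\in\{\rho,2\rho,\dots,2^{k+1}\rho\}$ such that more than half of the residuals $|y_i-x_i^Tb|$ are at most $t$. If there is none, take the largest value. Define
$$\mathrm{sg}(b)=\frac1n\sum_i\operatorname{sign}(y_i-x_i^Tb)\,x_i,\qquad b^+=\mathrm{Proj}_{\|\cdot\|\le R}\Big(b+\frac\eta{32}\,\hat d(b)\,\mathrm{sg}(b)\Big).$$
The point $b^+$ is computed to within $\eta^2\rho/1024$, inside the ball.

> **Algorithm 3 (Online Regression).** Start with the archive $\{0\}$.
> 1. Begin each epoch with an empty working set.
> 2. After each mini-batch, add $b^+$ to the working set for every $b$ already in it. Then add an archived point minimizing $\hat d$.
> 3. After each epoch, move the working set into the archive.
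> 4. Call an archived point *confirmed* if more than half of the samples arriving after it was archived have residual at most $2\rho_1$. Return the earliest confirmed point, or $0$ if there is none.

## V. Theoretical Recovery Analysis

Theorems 3 and 4 analyze the two erasure procedures, Theorem 6 derives the breakdown, and Theorem 8 proves recovery. Three standard inequalities are used.

- **(F1)** *Donsker–Varadhan.* $\mathbb E_\mu\psi\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^\psi$.
- **(F2)** *Marton* [20]. If $\mu'$ is a product law on $\mathcal A^n$, some coupling of $\mu$ and $\mu'$ has $\mathbb E\,d_H\le\sqrt{n\,\mathrm{KL}(\mu\|\mu')/2}$.
- **(F3)** *Talagrand* [21]. If $\mu'$ is standard Gaussian, the squared 2-Wasserstein distance from $\mu$ is at most $2\,\mathrm{KL}(\mu\|\mu')$. Hence $\mathbb E_\mu\psi^2\le2\,\mathbb E_{\mu'}\psi^2+4\,\mathrm{KL}(\mu\|\mu')$ for every 1-Lipschitz $\psi$.

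Through Theorem 6, $C$ denotes constants depending only on $K$. In Algorithm 1, assume that $n\le p$ and that $M$ takes at most $2^s$ values. Let $d_X<\infty$ be the divergence of the law of $X$ from the standard Gaussian law, and put
$$d_A=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(A|X)\,\|\,q^{\otimes n}\big),\qquad\Delta=\sqrt{n(n^2+s+d_X)/p}.$$
Progress is measured by
$$\Phi_t=\mathbb E\,\mathrm{KL}\Big(\mathrm{law}(A\mid X,B_t)\,\Big\|\,\bigotimes_iK_t(\cdot|\zeta_i)\Big),\qquad\text{so that }\Phi_0=d_A.$$

The quantity $\|X-\sqrt p\,O\|_F$ is the distance from $X$ to the set $\{V:V^TV=pI\}$, so it is 1-Lipschitz. Its square is at most $\|X^TX-pI\|_F^2/p$, which has Gaussian mean $n(n+1)$. By (F3),
$$\mathbb E\|X-\sqrt p\,O\|_F^2\le2n(n+1)+4d_X.\tag{3}$$

**Lemma 1.** *At every step, $B_t\sim\mathcal N(0,tI_p)$, $B_t$ is independent of $X$, and $B_t$ is independent of $M$.*

*Proof.* Exchanging $A$ and $A'$ preserves the joint law, fixes $(X,B_t)$, and changes the signs of $\chi$ and $G$. Hence $\mathbb E[w|X,B_t]=0$. Since $M$ is a function of $(X,A)$, also
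$$\mathbb E[w|M,B_t]=\mathbb E[O\chi-G|M,B_t]=0.$$
The density of $\xi$ is affine in $w$. So $\xi$ is standard Gaussian given $(X,B_t)$, and also given $(M,B_t)$. The claim follows by induction. ∎

**Lemma 2.** *At every step, $\mathbb E\|G\|^2\le C(\Phi_t+\Delta)$.*

*Proof.* Let $D=(X,A,A')$.

*Step 1: given $D$, the vector $\chi$ is spread out.* Define an ideal law by keeping the law of $(X,B_t)$ and drawing $A,A'$ independently from $\bigotimes_iK_t(\cdot|\zeta_i)$. The actual law of $(D,B_t)$ has divergence $2\Phi_t$ from it. Let $k(D)$ be the divergence between the two conditional laws of $B_t$ given $D$. By the chain rule, $\mathbb E\,k(D)\le2\Phi_t$.

By Lemma 1, $\zeta\sim\mathcal N(0,tI_n)$ given $X$. Under the ideal law, the coordinates of $\chi$ are therefore independent given $D$, and by (2) they have mean zero. Let $P$ be an orthogonal projection of rank $r$ depending on $D$, and let $\theta\sim\mathcal N(0,I_n)$. Hoeffding's lemma gives
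$$\mathbb E_{\rm ideal}\big[e^{\|P\chi\|^2/(4\kappa^2)}\,\big|\,D\big]=\mathbb E_\theta\,\mathbb E_{\rm ideal}\big[e^{\langle P\theta,\chi\rangle/(\sqrt2\kappa)}\,\big|\,D\big]\le\mathbb E_\theta\,e^{\|P\theta\|^2/4}=2^{r/2}.$$

Take $P$ to project onto the eigenvectors of the actual matrix $\mathbb E[\chi\chi^T|D]$ with eigenvalue above $4\kappa^2$. Then $\Lambda=\mathbb E[\|P\chi\|^2|D]/(4\kappa^2)$ is at least $r$. By (F1), $\Lambda\le k(D)+r/2$. Thus $\Lambda\le2k(D)$, and
$$\mathbb E\|P\chi\|^2\le16\kappa^2\Phi_t.\tag{4}$$

*Step 2: replication.* Given $D$, draw $n$ independent copies $B^1,\dots,B^n$ of $B_t$ from its actual conditional law. Let $\chi^l$ and $G^l$ be the corresponding values of $\chi$ and $G$, and let $\Pi$ project onto the span of $G^1,\dots,G^n$. For each $l$,
$$\mathbb E\|G\|^2=\mathbb E\langle G^l,O\chi^l\rangle=\mathbb E\langle G^l,\Pi O\chi^l\rangle.$$
By Cauchy–Schwarz, $\mathbb E\|G\|^2\le\mathbb E\|\Pi O\chi^l\|^2$.

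Let $\bar\chi^l=(I-P)\chi^l$ and $\Sigma=\sum_l\bar\chi^l(\bar\chi^l)^T$. Given $D$, these vectors are independent, have norm at most $\kappa\sqrt n$, and have second-moment matrix at most $4\kappa^2I$. So
$$\mathbb E\|\Sigma\|_F^2=\sum_{l,l'}\mathbb E\langle\bar\chi^l,\bar\chi^{l'}\rangle^2\le n\cdot\kappa^4n^2+n^2\cdot16\kappa^4n=17\kappa^4n^3.$$
Moreover $\sum_l\|\Pi O\bar\chi^l\|^2=\langle O^T\Pi O,\Sigma\rangle\le\|\Pi O\|_F\|\Sigma\|_F$. Averaging over $l$ and using (4),
$$\mathbb E\|G\|^2\le32\kappa^2\Phi_t+2\sqrt{17}\,\kappa^2\sqrt{n\,\mathbb E\|\Pi O\|_F^2}.\tag{5}$$

*Step 3: $\Pi$ carries little information about $X$.* By Lemma 1, $I(D;B_t)=I(A,A';B_t|X)\le2n\log|\mathcal A|$. The projection $\Pi$ is a function of $(M,M',B^1,\dots,B^n)$, and the copies are independent given $D$. Hence
$$I(X;\Pi)\le2s+n\,I(D;B_t)\le2s+2n^2\log|\mathcal A|.$$
For fixed $\Pi$, the map $X\mapsto\|\Pi X\|_F$ is 1-Lipschitz and has Gaussian second moment at most $n^2$. Applying (F3) conditionally on $\Pi$ gives
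$$\mathbb E\|\Pi X\|_F^2\le2n^2+4\big(d_X+I(X;\Pi)\big).$$
Together with (3), this yields $\mathbb E\|\Pi O\|_F^2\le C(n^2+s+d_X)/p$. Substitute into (5). ∎

**Theorem 3 (Single-Batch Erasure Property).** *Let $h$ be small enough, depending only on $n$, $p$ and $K$. Put $v=B/\|B\|$. The output of Algorithm 1 can be coupled with labels $A^\circ$, whose law given $(X,B)$ is $\bigotimes_iK(\cdot|x_i^Tv)$, so that*
$$\mathbb E\,d_H(A,A^\circ)\le C\Big(\sqrt{n(d_A+\Delta)}+\Delta\Big).$$

*Proof.* Write $\lambda_t=\log\ell_t$ and $\alpha_i=\lambda_t'(\zeta_i,A_i)$. Then
$$\Phi_t=-H(A|X,B_t)-\mathbb E\log q^{\otimes n}(A)-\mathbb E\sum_i\lambda_t(\zeta_i,A_i).$$
The middle term is constant in $t$. The $\mathcal O(\cdot)$ terms below depend only on $n$, $p$ and $K$.

Since $\xi$ is standard Gaussian given $(X,B_t)$, one step increases the first term by at most
$$I(A;\xi\mid X,B_t)=\tfrac{h^2}2\,\mathbb E\|w\|^2+\mathcal O(h^3).$$

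Given $(X,A,B_t)$, the vector $\xi$ has mean $hw+\mathcal O(h^2)$ and second-moment matrix $I_p$. The heat equation $\partial_t\ell_t+\frac12\ell_t''=0$ gives $\partial_t\lambda_t+\frac12\lambda_t''=-\frac12(\lambda_t')^2$. By Taylor's theorem, $\mathbb E\sum_i\lambda_t(\zeta_i,A_i)$ increases by
$$h^2\,\mathbb E\big[\langle w,O\alpha\rangle-\tfrac12\|\alpha\|^2\big]+\mathcal O(h^3).$$
As $\|O\alpha\|=\|\alpha\|$, these combine to
$$\Phi_{t+h^2}-\Phi_t\le\tfrac{h^2}2\,\mathbb E\|w-O\alpha\|^2+\mathcal O(h^3).\tag{6}$$

Now decompose
$$w-O\alpha=O\big(\mathbb E[\chi|X,A,B_t]-\alpha\big)-\mathbb E[G|X,A,B_t].$$
By (1), coordinate $i$ of the vector in parentheses is bounded by $2\kappa$ times the total variation distance between $\mathrm{law}(A_i'|X,B_t)$ and $K_t(\cdot|\zeta_i)$. Divergence from a product law is at least the sum of the marginal divergences. Pinsker's inequality therefore bounds the mean squared norm of that vector by $2\kappa^2\Phi_t$. Lemma 2 bounds the other term. So (6) becomes
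$$\Phi_{t+h^2}\le(1+Ch^2)\Phi_t+Ch^2\Delta+\mathcal O(h^3).$$
After $h^{-2}$ steps, $\Phi_1\le C(d_A+\Delta)+\mathcal O(h)$. Since $\Delta\ge p^{-1/2}$, the last term is absorbed for small $h$.

By (F2), changing $\sqrt{n\Phi_1/2}$ labels on average suffices to turn $A$ into a sample from $\bigotimes_iK(\cdot|(O^TB)_i)$. Finally, $X$, $v$ and $\|B\|$ are independent, so (3) gives
$$\mathbb E\|O^TB-X^Tv\|^2\le\frac{2n}p\,\mathbb E(\|B\|-\sqrt p)^2+\frac2p\,\mathbb E\|X-\sqrt p\,O\|_F^2\le\frac{C(n^2+d_X)}p.$$
The map $z\mapsto K(\cdot|z)$ is Lipschitz in total variation. Replacing $O^TB$ by $X^Tv$ therefore costs at most $C\Delta$ further changes on average. ∎

**Theorem 4 (Distributed Erasure Property).** *Run a $\delta$-scalable protocol, $\delta\le1$, on the labels $A$ produced by Algorithm 2. Its execution $(\omega,g,M_1,\dots,M_m)$ has the null law and is independent of $B$. Moreover, $A$ can be coupled with labels $A^\circ$, whose law given $(\omega,X,B)$ is $\bigotimes_iK(\cdot|x_i^Tv)$, so that*
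$$\mathbb E\,d_H(A,A^\circ)\le C\delta^{1/4}N.$$

*Proof.* The step size $h$ does not depend on $W_j$, and Algorithm 1 takes finitely many conditional expectations. So the kernels $\pi_j$ are measurable.

*Independence.* We show by induction that $(W_j,X^{(j)})$ has its null law and is independent of $B$. For $j=1$ this tuple is $(\omega,g,X)$, and the claim follows from Line 1.

Suppose it holds for $j$. Given $W_j$, the pair $(X^{(j)},B)$ then has the same law as in Algorithm 1, by Lemma 1. Drawing $A^{(j)}$ from $\pi_j$ reproduces that algorithm's whole output law. By Lemma 1 again, $(W_j,M_j)$ has its null law and is independent of $B$. But $(W_j,M_j)$ is the same tuple as $(W_{j+1},X^{(j+1)})$.

At the end, $(\omega,g,M_1,\dots,M_m)$ has its null law and is independent of $B$. In particular $g=\Gamma(\omega,M_1,\dots,M_m)$ almost surely. The equations for the $M_j$ hold by construction. By (P2), this tuple is the true execution on $(X,A)$.

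*Cost.* Let $d_{A,j}$ and $d_{X,j}$ be the means over $W_j$ of $d_A$ and $d_X$ for mini-batch $j$. They are information quantities of the null experiment. Since $M_{<j}$ is a function of $(\omega,g,X,A^{(<j)})$,
$$\sum_jd_{A,j}=\sum_jI\big(A^{(j)};W_j,X^{(j)}\big)\le\sum_jI\big(A^{(j)};g\mid\omega,X,A^{(<j)}\big)\le H(g)\le\delta N.$$
By (P1) and (P3), $W_j$ is a function of $\omega$, $M_j$ and the other mini-batches. Hence
$$d_{X,j}=I(X^{(j)};W_j)\le H(M_j)\le s_j.$$
The mean of $\Delta$ for mini-batch $j$ is thus at most $\sqrt{3\delta}\,n_j$.

At step $j$, draw the $j$th block of $A^\circ$ together with $A^{(j)}$, using the coupling of Theorem 3. Given everything drawn earlier, this block has the required product law. Summing the costs by Jensen's inequality and Cauchy–Schwarz gives at most
$$C\Big(\sqrt{N(\delta N+\sqrt{3\delta}\,N)}+\sqrt{3\delta}\,N\Big),$$
which is at most a constant times $\delta^{1/4}N$. ∎

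The next lemma is the adversary's first stage.

**Lemma 5.** *Fix $R,\sigma,\eta>0$, and let $\varepsilon\sim\mathcal N(0,\sigma^2)$ be independent of $Z$. There are a balanced channel $K$, a map $\mathsf y:\mathcal A\times[0,1]\to\mathbb R$, and random variables $(A^\circ,U)$ coupled with $(Z,\varepsilon)$ such that $A^\circ\sim K(\cdot|Z)$, the variable $U$ is uniform and independent of $(Z,A^\circ)$, and*
$$\Pr\big(\mathsf y(A^\circ,U)\ne RZ+\varepsilon\big)\le\gamma_*+\eta.$$

*Proof.* Rescale so that $r=RZ+\varepsilon$ is standard normal. Let $V$ be independent of $(Z,\varepsilon)$, with density $x\varphi(x)/\varphi(\tau)$ on $(0,\tau)$. This is a density because $\varphi(0)=2\varphi(\tau)$. Set $Y=r$ if $|r|\le\tau$, and $Y=-\operatorname{sign}(r)V$ otherwise. Then $\Pr(Y\ne r)=\gamma_*$.

For $y\in(0,\tau)$, the density of $Y$ at $y$ times $\mathbb E[r|Y=y]$ equals
$$y\varphi(y)+\mathbb E[r\mathbf 1\{r<-\tau\}]\,\frac{y\varphi(y)}{\varphi(\tau)}=0.$$
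Negative $y$ is symmetric. Since $\mathbb E[Z|r,V]=Rr$, we get $\mathbb E[Z|Y]=0$.

Cut $[-\tau,\tau]$ into equal intervals, and let $\mathsf y(a,U)$ be the point at relative position $U$ in interval $a$. Let $\tilde K$ be the channel from $Z$ to the interval containing $Y$, and let $q$ be its output law. It satisfies both moment conditions of Definition 3. Because $\sigma>0$, the pair $(Z,Y)$ has a joint density. For a fine enough partition, resampling $Y$ uniformly within its interval therefore changes the law of $(Z,Y)$ by at most $\eta/2$ in total variation.

For $0<\theta<1$ and $Z'\sim\mathcal N(0,1)$, put
$$K(a|z)=\theta q(a)+(1-\theta)\,\mathbb E\,\tilde K\big(a\,\big|\,\sqrt{1-\theta}\,z+\sqrt\theta\,Z'\big).$$
This preserves both moment conditions and supplies the lower bound and the bounded derivatives. As $\theta\to0$, $K\to\tilde K$ in Gaussian $L^1$. Choose $\theta$ so that the additional total variation is at most $\eta/2$, and couple maximally given $Z$. ∎

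**Theorem 6 (Breakdown Property).** *For every $\gamma>\gamma_*$, $R,\sigma>0$ and $\nu\in(0,1)$, there is $\delta>0$ with the following property. Let $\beta_*$ be uniform on the sphere of radius $R$. Against every $\delta$-scalable protocol there is a randomized choice of $u$ such that:*

1. *the coins, messages, broadcasts and output are jointly independent of $\beta_*$;*
2. *$\|u\|_0\le\gamma N$ with probability at least $1-\nu$.*

*Consequently, with probability at least $1-2\nu$, the corruption is within budget and $\|\hat\beta-\beta_*\|\ge(1-\nu)R$.*

*Proof.* Apply Lemma 5 with $\eta=(\gamma-\gamma_*)/3$. Write $\beta_*=Rv$, and multiply $v$ by an independent length to obtain $B\sim\mathcal N(0,I_p)$.

For each sample independently, the adversary draws $(A_i^\circ,U_i)$ given $(x_i^Tv,\varepsilon_i)$ as in Lemma 5. The $U_i$ are independent of $(X,B,A^\circ)$, so they can be appended to $\omega$. Feeding the protocol the responses $\mathsf y(A_i,U_i)$ then makes it a protocol on labels in $\mathcal A$. The adversary draws $A$ given $(\omega,X,B,A^\circ)$ from the coupling in Theorem 4, and presents these responses. Theorem 4 gives claim 1.

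The number of altered responses is at most $d_H(A,A^\circ)$ plus a binomial variable of mean at most $(\gamma_*+\eta)N$. By the inequalities of Markov and Hoeffding,
$$\Pr(\|u\|_0>\gamma N)\le C\delta^{1/4}/\eta+e^{-2\eta^2N}.$$
Since $N\ge1/\delta$, this is at most $\nu$ for small $\delta$.

Finally, let $\theta$ be a unit vector in the direction of $\hat\beta$, or a fixed unit vector if $\hat\beta=0$. Then $\|\hat\beta-\beta_*\|^2\ge R^2(1-\langle\theta,v\rangle^2)$. Independence gives $\mathbb E\langle\theta,v\rangle^2=1/p\le\delta$. Take $\delta\le\nu^2$ and apply Markov's inequality. ∎

**Corollary 7 (Online Breakdown).** *There is $c=c(\gamma,R/\sigma,\nu)>0$ such that the conclusions of Theorem 6 hold for every $T$-pass algorithm with memory $S$, provided*
$$TS\le cp^2,\qquad p\ge1/c,\qquad N\ge p+(T-1)S/c.$$
*The condition on $N$ holds for all $N\ge p$ when $T=1$, and for all $N\ge p+p^2$ in general.*

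*Proof.* Take $c=\delta^2/4$. Cut the stream into mini-batches with sizes between $\lfloor\delta p/2\rfloor$ and $\delta p$. Then $s_j=TS\le\delta n_jp$ and $F+1\le cN$, so the associated protocol is $\delta$-scalable. ∎

**Theorem 8 (Online Recovery Property).** *For every $\gamma<\gamma_*$ there are $C,c>0$ with the following property. Let $\sigma\ge0$ and $N\ge Cpk$. With probability at least $1-Cke^{-cN/k}$, simultaneously for all $u$ with $\|u\|_0\le\gamma N$, Algorithm 3 returns $\hat\beta$ with*
$$\|\hat\beta-\beta_*\|\le28\rho/\eta.$$
*It is deterministic, makes one pass, and uses at most $Ck(p+k)\log(NpR/\rho)$ bits.*

*Proof.* *Regularity.* For $n\ge Cp$, each mini-batch has the following properties with probability at least $1-e^{-cn}$.

- (a) For all unit $\theta$ and all index sets $E$ with $|E|\le(\gamma_*-\eta)n$, we have $\sum_{i\notin E}|x_i^T\theta|-\sum_{i\in E}|x_i^T\theta|\ge\eta n$.
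- (b) $\|X\|_{\rm op}\le2\sqrt n$ and $\sum_i|\varepsilon_i|\le\sigma n$.
- (c) For all $b$ and $t$, the fraction of $i$ with $|x_i^T(\beta_*-b)+\varepsilon_i|\le t$ is within $0.01$ of $\Pr(e_b|Z|\le t)$, where $e_b^2=\|b-\beta_*\|^2+\sigma^2$.

Property (b) is Gaussian concentration, and (c) is the Vapnik–Chervonenkis bound for slabs. Property (a) is the estimate behind [5], [6]. To verify it, let $\psi(z)=|z|-2(|z|-\tau)_+$, which is 1-Lipschitz with mean $2\tau\gamma_*$. The left side of (a) is at least $\sum_i\psi(x_i^T\theta)-2\tau|E|$. By symmetrization, contraction and Gaussian concentration, this sum is within $\eta n$ of its mean uniformly in $\theta$. Since $2\tau>2$, (a) follows.

Assume these properties for all mini-batches. Consider any union of mini-batches with corruption ratio below $0.24$. Since $\Pr(|Z|\le1.2)>0.76$ and $\Pr(|Z|\le0.3)<0.24$, property (c) gives, for $t>0$:

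(∗) The fraction of residuals of $b$ that are at most $t$ is above $1/2$ if $t\ge1.2e_b$, and below $1/2$ if $t\le0.3e_b$.

*Progress.* Call a mini-batch *good* if its corruption ratio is at most $\gamma_*-\eta$. Let $d(b)=\max(\|b-\beta_*\|,\rho)$. In a good mini-batch, (∗) implies $d/4\le\hat d\le4d$. If also $d(b)\ge\rho_1$, then (a) and (b) give $\|\mathrm{sg}(b)\|\le2$ and
$$\langle\mathrm{sg}(b),\beta_*-b\rangle\ge\eta d-2\sigma\ge\eta d/2.$$
Before rounding,
$$\|b^+-\beta_*\|^2\le d^2-\frac{\eta^2\hat d\,d}{32}+\frac{\eta^2\hat d^{\,2}}{256}\le\Big(1-\frac{\eta^2}{256}\Big)d^2.$$
After rounding, the error still shrinks by the factor $1-\eta^2/1024$.

Call an epoch *productive* if it contains more than $J$ good mini-batches. The first of them selects an archived point whose $d$ is within a factor $16$ of the best. The next $J$ either reduce its error by a factor $32$ or bring it below $\rho_1$. No point is ever deleted. After $k$ productive epochs, the archive therefore contains a point within $\rho_1$ of $\beta_*$.

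*Confirmation.* Let $j_*$ be the number of completed epochs when this first happens, with $j_*=\infty$ if it never does. An unproductive epoch has corruption ratio at least $(\gamma_*-\eta)(1-J/L)\ge\gamma_*-2\eta$. After the remainder is discarded, the overall ratio is at most $\gamma_*-3\eta$.

Fix $j\le\min(j_*,Q)$. At most $k$ of the first $j$ epochs are productive. Measured in epoch lengths, the corruption after epoch $j$ is thus at most
$$(\gamma_*-3\eta)Q-(\gamma_*-2\eta)(j-k)<(\gamma_*-2\eta)(Q-j).$$
This is impossible for $j=Q$, so $j_*<Q$. It also shows that (∗) applies to the part of the stream after any epoch $j\le j_*$.

By (∗), the accurate point archived at $j_*$ is confirmed. The output is therefore archived no later than $j_*$. Applying (∗) to it gives $0.3\,e_{\hat\beta}<2\rho_1$, and so $\|\hat\beta-\beta_*\|\le7\rho_1=28\rho/\eta$.

*Memory.* There are at most $1+2^LQ\le Ck$ candidates. Each needs a constant number of $p$-vectors and at most $Ck$ counters. By (b), $C\log(NpR/\rho)$ bits per number give the required precision. ∎

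**Remark (Quadratic memory suffices).** Slabs $\{(x,y):|y-x^Tb|\le t\}$ have VC dimension of order $p$. Deterministic merge-and-reduce [22], with each reduction done by exhaustive search, keeps $p\,\mathrm{polylog}\,N$ rounded samples that preserve the mass of every slab up to a small constant. Choosing a slab of width $\mathcal O(\rho)$ that holds more than half of this mass tolerates any fixed $\gamma<1/2$. For one pass and polynomial $N$, Corollary 7 is thus tight up to logarithmic factors.

**Remark (Scope).** Knowledge of the coins is necessary in Theorem 6. With secret coins, the machines could forward a small random subsample to the server and reach $1/2$. Some bound on $n_j$ is also necessary, since a single machine holding all the data could solve the problem itself. The lower bound assumes $\sigma>0$, and its constant depends on $R/\sigma$. It makes no claim for noiseless responses read with infinite precision.

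## VI. Conclusion

For Gaussian regression with adversarial responses, algorithms with subquadratic memory and no secret randomness have breakdown point $\gamma_*\approx0.239$. Below it, one pass and nearly linear memory suffice under any placement of the corruption. Above it, more data and more computation do not help, and neither do further passes on a long stream until passes $\times$ memory becomes quadratic. In this model, no estimator has a higher breakdown point than least absolute deviations. The noiseless case and protocols with unrestricted feedback remain open.
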